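# Gradient refinements of Jensen's inequality for convex bodies and log-concave distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** On an interval, the Jensen gap of a convex function with $M$-Lipschitz derivative controls the mean square oscillation of that derivative. We ask what remains of this in $d$ variables when convexity and the Lipschitz bound are known only on an open convex set carrying the distribution. For $X$ uniform on a convex body with centroid $b$, we prove that $\mathbb E\|\nabla f(X)-\nabla f(b)\|^2\le c_dM(\mathbb Ef(X)-f(b))$. The best constant valid for all bodies in $\mathbb R^d$ is $2$ for $d=1$, is $8$ for $2\le d\le 12$, and is $\ln d+\kappa+o(1)$ as $d\to\infty$, with an explicit $\kappa\approx2.13$. For log-concave $X$, the sum of the $k$ largest eigenvalues of the covariance matrix of $\nabla f(X)$ satisfies a bound of the same kind that is independent of $d$. For every $d\ge2$ and $k\le d$, its best constant is $8$ if $k\le6$, and is $\ln k+O(1)$ in general.

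**Keywords:** Jensen inequality; refinement; convex body; log-concave distribution; Hardy inequality; localization

**Mathematics Subject Classification:** 26B25, 26D10, 26D15, 52A40

## 1. Introduction

Let $f$ be a convex function on an open convex set $\Omega\subset\mathbb R^d$, and let $X$ be a random vector in $\Omega$ with mean $b$. Jensen's inequality says that the gap
$$J(f,X):=\mathbb Ef(X)-f(b)$$
is nonnegative. When $X$ is uniform on a convex body, this is the lower Hermite–Hadamard inequality.

Many refinements bound the gap from below by assuming a lower bound on the curvature of $f$ (see [8, 10, 16]). Tinaztepe and Tinaztepe [14] used an upper bound instead. Let $d=1$, and let $X$ take the values $x_i$ with probabilities $a_i$. Applying an optimality condition of Rubinov and Wu [13] to the gap, they obtained
$$J(f,X)\ge\frac{\sum_i a_i^2\,(f'(x_i)-f'(b))^2}{4M\left(\sum_i a_i^2+2\sum_i a_i^3+(\sum_i a_i^2)^2\right)^{1/2}}.\tag{1.1}$$
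Here the bound $0\le f''\le M$ is needed only on an interval containing the points [14, Corollary 5]. This locality is what makes (1.1) applicable to functions such as $x\ln x$ and $\ln\Gamma(x)$.

In several variables, locality is a real obstacle. If $f$ is convex with $M$-Lipschitz gradient on all of $\mathbb R^d$, then [11, Theorem 2.1.5]
$$f(x)-f(b)-\langle\nabla f(b),x-b\rangle\ge\frac1{2M}\|\nabla f(x)-\nabla f(b)\|^2.\tag{1.2}$$
Averaging (1.2) gives
$$\mathbb E\|\nabla f(X)-\nabla f(b)\|^2\le c\,M\,J(f,X)\tag{1.3}$$
with $c=2$. A function on an interval can be continued affinely, so this also covers $d=1$ and implies (1.1). However, Drori [3] showed that (1.2) can fail on a half-plane. He proved that on an open convex set it survives for points that are close together relative to their distance from the boundary. For arbitrary points, he proved that it survives for the component of $\nabla f(x)-\nabla f(b)$ along $x-b$. Example 12 below shows that for two equal weights in the plane, (1.3) fails with every $c$.

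We therefore ask: *does (1.3) hold, with $M$ measured only on a convex body, when the weights are spread over the body, and how does the constant depend on the dimension?* We have not found this question in the literature.

The answer is affirmative. The best constant for uniform distributions on convex bodies in $\mathbb R^d$ satisfies (Theorem 10)
$$c_1=2,\qquad c_2=c_3=\dots=c_{12}=8,\qquad c_d=\ln d+\kappa+o(1),$$
where
$$\kappa:=-\int_0^1\ln(u-1-\ln u)\,du\approx2.13.$$
Logarithmic growth already occurs for the cube (Example 13). For the variance of the gradient, the logarithm counts the number of components being estimated, and the ambient dimension plays no role (Theorem 11). In particular, for every log-concave $X$ and every unit vector $\theta$,
$$\operatorname{Var}\langle\nabla f(X),\theta\rangle\le8M\,J(f,X),$$
and $8$ is best possible in each dimension $d\ge2$. Both results follow from inequalities that need no bound on the second derivatives of $f$ (Theorems 6 and 8).

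The tools are classical. We use the generalized unimodality of Olshen and Savage [12] and the Riccati method for Hardy inequalities (see [1]). We also use localization, which is due in the relevant forms to Lovász and Simonovits [9] and Gromov [6]; our argument follows the extreme point approach of Fradelizi and Guédon [5]. Poincaré inequalities for Hessian metrics, as in [7], are related in spirit, but they bound a variance by a Dirichlet integral rather than by a Jensen gap.

Section 2 collects definitions and known facts. Section 3 contains the main results, and Section 4 gives examples and comparisons.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $B^m$ is the open unit ball of $\mathbb R^m$, and $\Omega\subset\mathbb R^d$ is open and convex. By a convex body we mean a nonempty bounded open convex set. We write $\mathcal F_M(\Omega)$ for the differentiable convex functions on $\Omega$ whose gradient is $M$-Lipschitz on $\Omega$. For a random vector $Y$, we put $\operatorname{Var}Y=\frac12\mathbb E\|Y-Y'\|^2$, where $Y'$ is an independent copy of $Y$. Gaps and variances may be infinite.

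**Definition 1.** Let $f:\Omega\to\mathbb R$ be convex. A map $G:\Omega\to\mathbb R^k$ is *subordinate* to $f$ if
$$\|G(x)-G(y)\|^2\le\langle p-q,x-y\rangle\quad\text{for all }x,y\in\Omega,\ p\in\partial f(x),\ q\in\partial f(y).$$

Such a map is continuous, because $\partial f$ is locally bounded. If $f$ is $C^2$ and $G$ is $C^1$, integration along segments shows that $G$ is subordinate to $f$ whenever
$$\|DG(x)u\|^2\le\langle D^2f(x)u,u\rangle\quad\text{for all }x\text{ and }u.\tag{2.1}$$
The main example is supplied by the Baillon–Haddad theorem on open sets, due to Pérez-Aros and Vilches.

**Proposition 2.** (See [15, Theorem 2.5].) If $f\in\mathcal F_M(\Omega)$, then $\nabla f/\sqrt M$ is subordinate to $f$.

For $\alpha\ge1$, let $T_\alpha$ be a random variable with density $\alpha t^{\alpha-1}$ on $(0,1)$.

**Definition 3.** [12] A random vector is *$\alpha$-unimodal about $b$* if it has the law of $b+T_\alpha Z$ for some random vector $Z$ independent of $T_\alpha$.

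By polar coordinates, the uniform distribution on a convex body in $\mathbb R^d$ is $d$-unimodal about its centroid.

A distribution is *log-concave* if it is a point mass or has a log-concave density on the affine hull of its support. The dimension of that hull is called its *dimension*. Conditioning on a convex set of positive measure preserves log-concavity.

**Proposition 4.** (i) [2] A weak limit of log-concave distributions is log-concave.

(ii) [4] A log-concave probability density $\rho$ on $\mathbb R^m$ with mean $b$ satisfies $\rho\le e^m\rho(b)$.

**Lemma 5.** A log-concave distribution of dimension $m\ge1$ is $2m$-unimodal about its mean.

*Proof.* We work in the affine hull of the support. Let $\rho$ be the density and $b$ the mean. For a unit vector $\theta$, the function $\ell(t)=\ln\rho(b+t\theta)$ is concave. In the interior of the interval where it is finite, Proposition 4(ii) gives
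$$t\ell'_+(t)\le\ell(t)-\ell(0)\le m\qquad(t>0).$$
Hence $q_\theta(t)=t^{-m}\rho(b+t\theta)$ is nonincreasing on $(0,\infty)$.

Given the direction $\theta$, the distance from $b$ has density proportional to $t^{2m-1}q_\theta(t)$. Writing $q_\theta$ as an integral of indicator functions of intervals $(0,R)$ exhibits this law as a mixture of the laws of $RT_{2m}$. □

## 3. Main results

For a function $h$ that is locally square integrable on $[0,1)$, put
$$g_h(t)=\int_0^th(s)\,ds,\qquad\psi_h(t)=\int_0^t(t-s)h(s)^2\,ds.$$
By the Cauchy–Schwarz inequality,
$$(g_h(t)-g_h(s))^2\le(t-s)(\psi_h'(t)-\psi_h'(s)).\tag{3.1}$$
Let
$$W_\alpha(s)=\mathbb E(T_\alpha-s)_+=\int_s^1(1-t^\alpha)\,dt,\qquad\|h\|_\alpha^2=\int_0^1h^2W_\alpha\,ds=\mathbb E\psi_h(T_\alpha).$$
Define $H_\alpha$ to be the least constant in the Hardy inequality
$$\mathbb E\,g_h(T_\alpha)^2\le H_\alpha\|h\|_\alpha^2.\tag{3.2}$$
It suffices to test (3.2) on nonnegative $h\in C_c^\infty(0,1)$. Indeed, $|g_h|\le g_{|h|}$, and convergence in $\|\cdot\|_\alpha$ implies pointwise convergence of the primitives on $[0,1)$, so Fatou's lemma applies. Theorem 7 will show that $H_\alpha$ is finite.

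**Theorem 6.** Let $f:\Omega\to\mathbb R$ be convex and let $G$ be subordinate to $f$. If $X$ takes values in $\Omega$ and is $\alpha$-unimodal about its mean $b$, with $\alpha\ge1$, then
$$\mathbb E\|G(X)-G(b)\|^2\le H_\alpha\,J(f,X).\tag{3.3}$$
If $\Omega$ is any convex body in $\mathbb R^d$ and $X$ is uniform on it, then the constant $H_d$ cannot be decreased, even for real-valued $G$.

*Proof.* Subtracting an affine function from $f$ affects neither the gap nor subordination. So we may assume that $f\ge0=f(b)$, and then $J(f,X)=\mathbb Ef(X)$. Write $X=b+T_\alpha Z$. Since $\Omega$ is convex, almost every value $z$ of $Z$ satisfies $b+tz\in\Omega$ for all $t\in[0,1)$.

Fix such a $z$, and put $\varphi(t)=f(b+tz)$ and $\gamma(t)=G(b+tz)$. The right derivative $\varphi'_+(t)$ equals $\langle p,z\rangle$ for some $p\in\partial f(b+tz)$. Therefore
$$\|\gamma(t)-\gamma(s)\|^2\le(t-s)(\varphi'_+(t)-\varphi'_+(s)).$$
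Summing over disjoint intervals and using the Cauchy–Schwarz inequality, we see that $\gamma$ is locally absolutely continuous on $[0,1)$. Moreover, $h=\|\gamma'\|$ satisfies $h^2\le(\varphi'_+)'$ almost everywhere.

Since $\varphi'_+$ is nondecreasing and $\varphi'_+(0)\ge0$, we get $\int_0^th^2\le\varphi'_+(t)$, and so $\psi_h\le\varphi$. Also $\|\gamma(t)-\gamma(0)\|\le g_h(t)$. Thus (3.2) gives
$$\mathbb E\|G(b+T_\alpha z)-G(b)\|^2\le H_\alpha\,\mathbb Ef(b+T_\alpha z).$$
Integration over $z$ proves (3.3).

For the last assertion, take $b=0$ and let $r$ be the Minkowski functional of $\Omega$. Then $r(X)$ has the law of $T_d$. For $h\in C_c^\infty(0,1)$, put $f=\psi_h\circ r$ and $G=g_h\circ r$. Each $p\in\partial f(x)$ has the form $\psi_h'(r(x))u$, where $\langle u,x\rangle=r(x)$ and $\langle u,y\rangle\le r(y)$ for all $y$. Hence, for $q\in\partial f(y)$,
$$\langle p-q,x-y\rangle\ge\big(\psi_h'(r(x))-\psi_h'(r(y))\big)\big(r(x)-r(y)\big).$$
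By (3.1), $G$ is subordinate to $f$. For this pair, (3.3) is exactly (3.2). □

Next we evaluate the constants.

**Theorem 7.** The function $\alpha\mapsto H_\alpha$ is nondecreasing on $[1,\infty)$, and:

(i) $H_\alpha=8$ for $1\le\alpha\le12$;

(ii) $\ln(2\alpha+1)\le H_\alpha\le\ln(2\alpha)+10$ for all $\alpha\ge1$;

(iii) $H_\alpha=\ln\alpha+\kappa+o(1)$ as $\alpha\to\infty$.

*Proof.* Substitute $t=e^{-x/\alpha}$ and $u(x)=g_h(t)$. Then (3.2) becomes
$$\int_0^\infty u^2e^{-x}\,dx\le H_\alpha\int_0^\infty A_\alpha(u')^2\,dx,\tag{3.4}$$
where
$$A_\alpha(x)=\frac{\alpha W_\alpha(t)}t=\int_0^x(1-e^{-y})e^{(x-y)/\alpha}\,dy.$$
The test functions are the smooth nonincreasing $u$ that are constant near $0$ and vanish for large $x$. This class does not depend on $\alpha$, and $A_\alpha$ decreases with $\alpha$. So $H_\alpha$ is nondecreasing. Note also that $A_\alpha(x)\ge A(x):=e^{-x}-1+x$.

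(i) For $0<\beta<\frac12$, take $h(s)=(1-s)^{-1-\beta}$. Then
$$\|h\|_1^2=\frac1{2(1-2\beta)},\qquad\mathbb Eg_h(T_1)^2=\frac2{(1-2\beta)(1-\beta)}.$$
Letting $\beta\to\frac12$ gives $H_1\ge8$.

It remains to show that $H_{12}\le8$. Suppose that $V$ is locally Lipschitz on $[0,\infty)$, that $V(0)=0$, and that
$$V'\ge e^{-x}+\frac{V^2}{8A_{12}}\quad\text{almost everywhere}.\tag{3.5}$$
Expanding the square and integrating $V(u^2)'$ by parts, we obtain
$$0\le\int_0^\infty\Big(\sqrt{8A_{12}}\,u'+\frac{Vu}{\sqrt{8A_{12}}}\Big)^2dx\le8\int_0^\infty A_{12}(u')^2\,dx-\int_0^\infty u^2e^{-x}\,dx,$$
which is the required bound. We construct $V$ in two pieces.

On $[0,2]$, let $V=\sqrt{8A}$. Then $V^2/(8A_{12})\le1$ and $V'=\sqrt2(1-e^{-x})/\sqrt A$. So it is enough to have $V'\ge1+e^{-x}$. With $\tau=\tanh(x/2)$, this reads $2\tau^2-A\ge0$. The function $2\tau^2-A$ vanishes at $0$, and its derivative
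$$\frac{2\tau^2(1-\tau-\tau^2)}{1+\tau}$$
changes sign once, from positive to negative. At $x=2$ we have $2\tau^2>1.16$ and $A<1.14$. Hence (3.5) holds on $[0,2]$.

On $[2,\infty)$, let $V=U-e^{-x}$, where
$$\frac1{U(x)}=\frac1{U_0}-\frac18\int_2^x\frac{dy}{A_{12}(y)},\qquad U_0=\sqrt{8A(2)}+e^{-2}<3.2.$$
Since $W_{12}(t)\ge\frac{12}{13}-t$, we have
$$\int_2^\infty\frac{dy}{A_{12}(y)}=\int_0^{e^{-1/6}}\frac{dt}{W_{12}(t)}\le-\ln\Big(1-\frac{13}{12}e^{-1/6}\Big)<2.5<\frac8{U_0}.$$
Thus $U$ is finite, positive and increasing, with $U'=U^2/(8A_{12})$. The two pieces of $V$ agree at $x=2$, and $0<V\le U$ on the second piece. So (3.5) holds there as well.

(ii) Write $T=T_\alpha$, and let $\langle\cdot,\cdot\rangle_\alpha$ be the inner product belonging to $\|\cdot\|_\alpha$. The variable $T$ is log-concave, and $g_h$ is subordinate to $\psi_h\ge0$ by (3.1). Lemma 5, Theorem 6 and $H_2=8$ give
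$$\operatorname{Var}g_h(T)\le8J(\psi_h,T)\le8\|h\|_\alpha^2.\tag{3.6}$$
Put $h_0=-W_\alpha'/W_\alpha$. By Fubini's theorem, $\mathbb Eg_h(T)=\langle h,h_0\rangle_\alpha$. Taking $h=h_0$ gives
$$L:=\|h_0\|_\alpha^2=\mathbb Eg_{h_0}(T)=\mathbb E\ln\frac{W_\alpha(0)}{W_\alpha(T)}.$$
The variable $S=T^\alpha$ is uniform on $(0,1)$, and $\alpha W_\alpha(T)=Y_\alpha(S)$, where
$$Y_\alpha(s)=\int_s^1(1-r)r^{1/\alpha-1}\,dr,\qquad\frac{(1-s)^2}2\le Y_\alpha(s)\le s-1-\ln s.\tag{3.7}$$
Therefore
$$L=\ln\frac{\alpha^2}{\alpha+1}-\mathbb E\ln Y_\alpha(S).$$
The lower bound in (3.7) gives $L\le\ln(2\alpha)+2$. Since $\mathbb EY_\alpha(S)=\alpha^2/((\alpha+1)(2\alpha+1))$, Jensen's inequality gives $L\ge\ln(2\alpha+1)$. Finally,
$$\mathbb Eg_h(T)^2=\langle h,h_0\rangle_\alpha^2+\operatorname{Var}g_h(T).\tag{3.8}$$
Together with (3.6), this shows that $L\le H_\alpha\le L+8$, which proves (ii).

(iii) As $\alpha\to\infty$, $Y_\alpha(s)$ tends to $s-1-\ln s$. The logarithms of both bounds in (3.7) are square integrable on $(0,1)$. Hence $L-\ln\alpha\to\kappa$ by dominated convergence, and
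$$v:=\sup_{\alpha\ge1}\operatorname{Var}g_{h_0}(T)=\sup_{\alpha\ge1}\operatorname{Var}\ln Y_\alpha(S)<\infty.$$
Let $\|h\|_\alpha=1$, and write $h=\sigma h_0/\sqrt L+h_1$ with $h_1$ orthogonal to $h_0$. Apply (3.6) to $h_1$ and use (3.8). When $L\ge16$, we get
$$\mathbb Eg_h(T)^2\le\sigma^2L+\frac{2\sigma^2v}L+16(1-\sigma^2)\le L+\frac{2v}L.$$
So $H_\alpha-L\to0$. □

If the deviation from $G(b)$ is replaced by the variance, the dimension of the target can take the place of the dimension of $\Omega$.

**Theorem 8.** Let $f:\Omega\to\mathbb R$ be convex, let $G:\Omega\to\mathbb R^k$ be subordinate to $f$, and let $X$ be log-concave with values in $\Omega$. Then, whatever the dimension $d$,
$$\operatorname{Var}G(X)\le H_{2k}\,J(f,X).\tag{3.9}$$

*Proof.* Assume first that $X$ takes values in a compact convex set $Q\subset\Omega$. After subtracting a constant, we have $\mathbb EG(X)=0$. Let $\mathcal P$ be the set of log-concave distributions $\nu$ on $Q$ with $\int G\,d\nu=0$. It is weakly compact by Proposition 4(i). Denote the mean of $\nu$ by $b_\nu$, and put
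$$\Phi(\nu)=\int\|G\|^2\,d\nu-H_{2k}\Big(\int f\,d\nu-f(b_\nu)\Big).$$
This functional is continuous and convex on the probability measures on $Q$. We must show that $\Phi\le0$ on $\mathcal P$. Among its maximizers on $\mathcal P$, choose $\nu$ with $\|b_\nu\|$ as large as possible. Let $m$ be the dimension of $\nu$.

Suppose that $m\ge k+1$. Choose a $(k+1)$-dimensional linear subspace $E$ parallel to the affine hull of the support of $\nu$. For each unit vector $\theta\in E$, let
$$S_\theta=\{x:\langle x-b_\nu,\theta\rangle>0\}.$$
Each $S_\theta$ has positive measure, and its boundary has measure zero. So the map $\theta\mapsto\int_{S_\theta}G\,d\nu$ from the $k$-sphere to $\mathbb R^k$ is continuous and odd. By the Borsuk–Ulam theorem, it vanishes at some $\theta$.

The normalized restrictions $\nu_\pm$ of $\nu$ to $S_{\pm\theta}$ then belong to $\mathcal P$, and $\nu$ is a proper convex combination of them. By convexity of $\Phi$, both are maximizers. Their means are distinct, so one of these means has norm greater than $\|b_\nu\|$. This contradicts the choice of $\nu$.

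Thus $m\le k$. If $m=0$, then $\Phi(\nu)=0$. Otherwise, Lemma 5 and Theorems 6 and 7 give
$$\int\|G\|^2\,d\nu\le\int\|G-G(b_\nu)\|^2\,d\nu\le H_{2k}\Big(\int f\,d\nu-f(b_\nu)\Big),$$
and again $\Phi(\nu)\le0$.

In the general case, normalize $f$ so that $f\ge0=f(\mathbb EX)$. Take compact convex sets $Q_n$ increasing to $\Omega$. Put $p_n=\mathbb P(X\in Q_n)$, and let $X_n$ be $X$ conditioned on $Q_n$. Then
$$J(f,X_n)\le\mathbb Ef(X_n)\le J(f,X)/p_n.$$
By monotone convergence, $p_n^2\operatorname{Var}G(X_n)\to\operatorname{Var}G(X)$. Since $p_n\to1$, (3.9) follows. □

Subordinate maps are more general than gradients. The next lemma shows that, with additional variables, the smooth ones satisfying (2.1) can be approximated by gradients. This is how the sharpness of the constants is transferred.

**Lemma 9.** Let $\phi$ (real-valued) and $G$ (with values in $\mathbb R^l$) be smooth near the closure of $B^m$. Suppose that they satisfy (2.1) on $B^m$, with $\phi$ in place of $f$. Put $K_\varepsilon=\varepsilon^{-1}B^m\times\varepsilon B^l$. Then there are $M_\varepsilon=1+O(\varepsilon)$ and $f_\varepsilon\in\mathcal F_{M_\varepsilon}(K_\varepsilon)$ such that, uniformly on $K_\varepsilon$ as $\varepsilon\to0$,
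$$f_\varepsilon(x,y)=\phi(\varepsilon x)+O(\varepsilon),\qquad\nabla f_\varepsilon(x,y)=(0,G(\varepsilon x))+O(\varepsilon).$$

*Proof.* Choose $C$ with $\|D^2G[u,u]\|\le2C\|u\|^2$ on $B^m$, and put
$$f_\varepsilon(x,y)=\phi(\varepsilon x)+C\varepsilon\|\varepsilon x\|^2+\langle y,G(\varepsilon x)\rangle+\tfrac12\|y\|^2.$$
The two approximations are immediate. The second derivative of $f_\varepsilon$ in the direction $(u,w)$ is
$$\varepsilon^2\Big(\langle D^2\phi\,u,u\rangle+2C\varepsilon\|u\|^2+\langle y,D^2G[u,u]\rangle\Big)+2\varepsilon\langle w,DG\,u\rangle+\|w\|^2,$$
where the derivatives of $\phi$ and $G$ are taken at $\varepsilon x$. Since $\|y\|<\varepsilon$, (2.1) shows that this is at least $\|\varepsilon DG\,u+w\|^2\ge0$. It is also at most $(1+O(\varepsilon))(\|u\|^2+\|w\|^2)$. □

We can now answer the question of the introduction.

**Theorem 10.** Let $c_d$ be the least constant such that
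$$\frac1{|K|}\int_Kf\,dx-f(b)\ \ge\ \frac1{c_dM}\cdot\frac1{|K|}\int_K\|\nabla f(x)-\nabla f(b)\|^2\,dx\tag{3.10}$$
for every convex body $K\subset\mathbb R^d$ with centroid $b$, every $M>0$ and every $f\in\mathcal F_M(K)$. Then $c_1=2$, and
$$H_{d-1}\le c_d\le H_d\qquad(d\ge2).$$
In particular, $c_d=8$ for $2\le d\le12$, and $c_d=\ln d+\kappa+o(1)$ as $d\to\infty$.

*Proof.* The upper bound follows from Proposition 2 and Theorem 6.

For the lower bound, let $m=d-1$ and $l=1$, and take a nonzero $h\in C_c^\infty(0,1)$, extended by zero. With $r=\|x\|$, the functions $\phi(x)=\psi_h(r)$ and $G(x)=g_h(r)$ are smooth on $\mathbb R^m$. Let $u_r$ and $u_\perp$ be the radial and tangential parts of a vector $u$. Then
$$\langle D^2\phi\,u,u\rangle=h(r)^2\|u_r\|^2+\frac{\psi_h'(r)}r\|u_\perp\|^2,\tag{3.11}$$
so (2.1) holds. Apply Lemma 9, and let $X_\varepsilon$ be uniform on $K_\varepsilon$. Then
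$$J(f_\varepsilon,X_\varepsilon)\to\|h\|_m^2,\qquad\mathbb E\|\nabla f_\varepsilon(X_\varepsilon)-\nabla f_\varepsilon(0)\|^2\to\mathbb Eg_h(T_m)^2.$$
Taking the supremum of the ratio over $h$ gives $c_d\ge H_m$. The stated values follow from Theorem 7.

Finally, we show that the best constant for a Euclidean ball $K$ is $2$ in every dimension, which includes $c_1=2$. Take $b=0$, normalize $f\ge0=f(0)$, and put $w=\nabla f(x)/M$. By Proposition 2, $\|w\|^2\le\langle w,x\rangle$. So $\|x-w\|\le\|x\|$, and $x-w\in K$. Hence
$$0\le f(x-w)\le f(x)-\tfrac M2\|w\|^2.$$
This is (1.2), and equality holds for $f(x)=M\|x\|^2/2$. □

**Theorem 11.** Let $d\ge2$ and $1\le k\le d$. For $f\in\mathcal F_M(\Omega)$ and a log-concave $X$ with values in $\Omega$, let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the covariance matrix of $\nabla f(X)$. Let $c_{d,k}$ be the least constant such that
$$\lambda_1+\dots+\lambda_k\le c_{d,k}\,M\,J(f,X)$$
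for all such $\Omega\subset\mathbb R^d$, $M$, $f$ and $X$. Then
$$\max\{8,\ln k\}\le c_{d,k}\le H_{2k}\le\ln(4k)+10.$$
In particular, $c_{d,k}=8$ whenever $k\le6$.

*Proof.* Let $P$ be the orthogonal projection onto the span of the first $k$ eigenvectors. By Proposition 2, $P\nabla f/\sqrt M$ is subordinate to $f$. Its variance is $(\lambda_1+\dots+\lambda_k)/M$. Theorems 7 and 8 give the upper bounds.

For the lower bound, let $m=\min\{k,\lfloor d/2\rfloor\}$ and $l=d-m\ge m$. Keep $\phi(x)=\psi_h(r)$ as in the previous proof, but now take
$$G(x)=g_h(r)\frac xr\in\mathbb R^m\subset\mathbb R^l.$$
This map is smooth, since it vanishes near $0$, and
$$\|DG\,u\|^2=h(r)^2\|u_r\|^2+\frac{g_h(r)^2}{r^2}\|u_\perp\|^2.$$
By (3.1), $g_h(r)^2\le r\psi_h'(r)$. Comparison with (3.11) proves (2.1).

Apply Lemma 9 with $X_\varepsilon$ uniform on $K_\varepsilon$. Since $G$ is odd, the variances of $m\le k$ coordinates of $\nabla f_\varepsilon(X_\varepsilon)$ have a sum tending to $\mathbb Eg_h(T_m)^2$. That sum is at most $\lambda_1+\dots+\lambda_k$, while the gap tends to $\|h\|_m^2$. Therefore
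$$c_{d,k}\ge H_m\ge\max\{8,\ln(2m+1)\}.$$
It remains to note that $2m+1\ge k$. □

## 4. Examples and comparisons

The first example shows that some hypothesis on the distribution is necessary.

**Example 12.** In Lemma 9, take $m=l=1$ and $\phi(x)=G(x)=-\ln(1+\delta-x)$, with $0<\delta<1$. Here $(G')^2=\phi''$. Let $X_\varepsilon$ take the two values $(\pm(1-\delta)/\varepsilon,0)$ with equal weights. Let first $\varepsilon\to0$ and then $\delta\to0$. The gap is asymptotic to $\frac12\ln(1/\delta)$, whereas the left side of (1.3) is asymptotic to $\frac12\ln^2(1/\delta)$. So no constant makes (1.3), or the analogue of (1.1), valid for two equal weights on all planar convex domains.

The bodies in Lemma 9 are very thin, and balls have constant $2$. The next example shows that thinness is not needed for logarithmic growth.

**Example 13.** For the cube $K=(-1,1)^d$, the best constant in (3.10) lies between $\frac1{16}\ln d-O(1)$ and $\ln(2d)+10$.

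*Proof.* Only the lower bound needs proof. Write points as $(x,y)$ with $x\in\mathbb R^{d-1}$. Put $r=\|x\|$ and $R=\sqrt{(d-1)/3}$, and assume that $R\ge2$. Under the uniform distribution,
$$\mathbb E(r-R)^2\le\frac{\operatorname{Var}(r^2)}{R^2}=\frac4{15}.$$
Define $\chi$ and $\psi$ on $[0,\infty)$ by $\chi(0)=\psi(0)=\psi'(0)=0$ and
$$\chi'(r)=\frac1{\max\{R-r,1\}}-\frac1R,\qquad\psi''=(\chi')^2.$$
Let
$$f(x,y)=(1+y)\chi(r)+\psi(r)+\tfrac12y^2.$$
The functions $\chi'$, $\chi''$, $\psi''$, $\chi'/r$ and $\psi'/r$ take values in $[0,1]$. So $\nabla f$ is Lipschitz on $K$. Almost everywhere, the second derivative of $f$ in the direction $(u,w)$ lies between $(\chi'(r)\langle u,x/r\rangle+w)^2$ and $4(\|u\|^2+w^2)$. Hence $f\in\mathcal F_4(K)$, with $f(0)=0$ and $\nabla f(0)=0$.

We have $\chi(R)=\ln R$, and therefore $|\mathbb E\chi(r)-\ln R|\le1$. On $[0,R-1)$ we have $\psi''\le\chi''$, which gives $\psi(R)\le\ln R+1$ and $\psi'(R)\le2$. Since $\psi''\le1$, it follows that $\mathbb E\psi(r)\le\ln R+O(1)$. Thus
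$$J(f,X)\le2\ln R+O(1),\qquad\mathbb E\|\nabla f(X)\|^2\ge(\mathbb E\,\partial_yf)^2\ge(\ln R-1)^2.$$
With $M=4$, the constant is at least $\frac18\ln R-O(1)$. □

Theorems 6 and 8 also apply when the second derivatives are unbounded, so that no finite $M$ exists.

**Example 14.** (a) Let $f$ be convex and $C^2$ on a convex body $K\subset\mathbb R^d$. Let $\delta_f(x,y)$ be the infimum of the lengths of paths in $K$ from $x$ to $y$, measured by the quadratic form $D^2f$. Using the straight segment gives
$$\delta_f(x,y)^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle.$$
By the triangle inequality, $\delta_f(\cdot,b)$ is subordinate to $f$. So for $X$ uniform on $K$,
$$J(f,X)\ge H_d^{-1}\,\mathbb E\,\delta_f(X,b)^2.$$

(b) Let $w$ be positive, concave and $C^2$ on $\Omega$. Then $f=-\ln w$ and $G=\ln w$ satisfy (2.1). For every log-concave $X$ in $\Omega$, in any dimension,
$$\ln w(\mathbb EX)-\mathbb E\ln w(X)\ge\tfrac18\operatorname{Var}\ln w(X).$$

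(c) The function $f=\ln\Gamma$, which is also considered in [14, Example 8], satisfies $f''(x)\ge x^{-2}$. So $\ln x$ is subordinate to it. For log-concave $X>0$ with mean $b$, Lemma 5 and Theorems 6 and 7 give
$$\mathbb E\ln\Gamma(X)-\ln\Gamma(b)\ge\tfrac18\,\mathbb E\ln^2(X/b).$$
For $X$ uniform on $(0,1)$, the left side is $\frac12\ln2\approx0.347$ by Raabe's formula. The right side is $\frac18(1+(1-\ln2)^2)\approx0.137$. This recovers about $39\%$ of the gap in a case where $\sup f''=\infty$.

We finish by comparing (3.10) with the closest earlier bound on open convex sets. Averaging Drori's inequality [3, Theorem 3.2] gives
$$J(f,X)\ge\frac1{2M}\,\mathbb E\,\frac{\langle\nabla f(X)-\nabla f(b),X-b\rangle^2}{\|X-b\|^2}.\tag{4.1}$$
This has the better constant, but it sees only the radial component of the gradient difference. For the functions $f_\varepsilon$ in the proof of Theorem 10, that component tends to zero almost surely and boundedly. The right side of (4.1) therefore captures a vanishing fraction of the gap. For the same functions, with $h$ chosen suitably, (3.10) with the constant $H_d$ captures a fraction arbitrarily close to $H_{d-1}/H_d$. This ratio equals $1$ for $2\le d\le12$ and tends to $1$ as $d\to\infty$.

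## 5. Conclusions

The gradient refinement of Jensen's inequality does not pass from intervals to convex domains for arbitrary weights. It does pass for uniform and log-concave distributions, and its constants are governed by the single family of Hardy inequalities (3.2). The value $8$ comes from the behavior near an endpoint of a ray. The logarithm comes from the mean of the oscillation along the rays, and localization replaces the dimension in it by the number of components whose variance is estimated.

Some points remain open. For $d\ge13$ we have bounded $c_d$ and found its asymptotic behavior, but we have not computed it. In particular, we do not know the first dimension in which $c_d>8$. The leading constant for the cube is also undetermined. Finally, Theorems 6 and 8 allow nonsmooth $f$, but subordinate maps are continuous, so these theorems do not measure jumps of the subdifferential.
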